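# A Sharp 3 dB Threshold for Optimal Recovery in Noisy ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

In Independent Component Analysis (ICA) with Gaussian noise, the best linear estimate of a source is the one that maximizes its Signal to Interference plus Noise Ratio (SINR). Guarantees for learning this estimate usually depend on a condition number, which can be infinite even when every source can be recovered well. We show that the achievable SINR can replace the condition number exactly when it exceeds 2, that is, 3 dB. Suppose that each source has optimal SINR at least $2+\delta$ and a fourth cumulant of magnitude at least $\kappa$. Then a polynomial time algorithm learns all of the optimal demixing vectors in $\mathbb R^n$ from $\tilde O(n^2/(\kappa^2\delta))$ samples. The mixing matrix may be singular or underdetermined, the noise covariance is unknown, and the cumulants may have mixed signs.

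We also prove a lower bound that holds for every estimator. At $\delta=0$, learning requires $\exp(\Omega(\kappa^{-1/2}))$ samples, already with three sources and three sensors. Above an exponentially narrow window around the threshold, the two bounds determine the minimax demixing loss for large sample sizes $N$. It has order $(n+1/\delta)/(\kappa^2N)$.

## 1 Introduction

Independent Component Analysis seeks to separate independent signals when only their linear mixtures can be measured. In the noisy model, we are given $N$ independent copies of

$$X=\sum_{k=1}^m A_kS_k+\eta\in\mathbb R^n .$$

The sources $S_k$ are real, independent and non-Gaussian, with mean 0 and variance 1. The noise $\eta$ is a centered Gaussian vector independent of the sources. The matrix $A=[A_1,\dots,A_m]$ and the noise covariance are unknown. By restricting to the span of the data, we may take $\Sigma=\operatorname{cov}(X)$ to be invertible.

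Noise prevents exact recovery, so one asks for the linear estimate $b^TX$ of $S_k$ with the largest SINR. Voss, Belkin and Rademacher [18] showed that this is a well-posed blind problem. The optimal vector is $\Sigma^{-1}A_k$, and its direction does not depend on how $X$ is split into signal and noise. Their PEGI algorithm finds it by a fixed point iteration that inverts a fourth cumulant matrix of the form $ADA^T$.

Their optimality result holds for every $A$, but their algorithm needs linearly independent columns. The gap matters even when $A=I$. If the noise consists of $n/10$ powerful Gaussian jammers in random directions, then every source has optimal SINR close to 9. Yet the whitened mixing matrix becomes singular as the jammers grow stronger. This raises a basic question: **if every source can be demixed well, can the optimal demixing always be learned efficiently?**

We show that the answer is governed by a sharp threshold. In Sections 2 and 3, we give an algorithm that succeeds whenever all of the optimal SINRs exceed 2. It makes no further assumption on $A$ or on the noise covariance, and it does not need to know $m$. Its analysis rests on a dimension-free inequality (Lemma 2), which turns a lower bound on the SINRs into stability of the fourth cumulant decomposition.

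In Section 4, we show that the constant 2 belongs to the problem itself. At the threshold, no estimator has sample complexity polynomial in $1/\kappa$, whatever statistics and running time it uses.

### 1.1 The Indeterminacy of SINR

**Notation:** $\mathcal S^r$ is the space of symmetric tensors of order $r$ over $\mathbb R^n$, and $u^r=u^{\otimes r}$. We identify $\mathcal S^2$ with the symmetric matrices. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\dagger$ for the pseudoinverse and $\circ$ for the entrywise product. Angles are between lines. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_\mu,C_\mu$ may depend on a moment bound $\mu$. We assume $n\ge2$.

Put $a_k=\Sigma^{-1/2}A_k$ and $u_k=a_k/\|a_k\|$. The SINR of $b$ for source $k$ is

$$\mathrm{SINR}_k(b)=\frac{(b^TA_k)^2}{b^T\Sigma b-(b^TA_k)^2},$$

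and its maximum is $\gamma_k=\|a_k\|^2/(1-\|a_k\|^2)$. These values change when a Gaussian component is moved between a source and the noise. We therefore measure error by the loss

$$L_k(b)=\sin^2\angle(\Sigma^{1/2}b,\,u_k),$$

which does not change. It determines the SINR in every decomposition, since

$$\mathrm{SINR}_k(b)=\gamma_k\,\frac{1-L_k(b)}{1+\gamma_kL_k(b)} .$$

The *mean loss* of a list $b_1,\dots,b_m$ is $\frac1m\sum_kL_k(b_k)$ under the best ordering. A list of the wrong length has mean loss 1.

Let $\mathcal M(n,\delta,\kappa,\mu)$ be the class of models in $\mathbb R^n$, with any number of sources, in which

$$\gamma_k\ge2+\delta,\qquad |\kappa_4(S_k)|\ge\kappa,\qquad \mathbb E S_k^8\le\mu\qquad\text{for all }k .$$

Here $\kappa_4(S)=\mathbb ES^4-3$. We take $\delta\in[0,1]$, $\kappa\in(0,1]$ and $\mu\ge210$. It is enough that one decomposition of $X$ satisfies these conditions.

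Since $\sum_ka_ka_k^T\preceq I$ and $\|a_k\|^{-2}=1+1/\gamma_k$, every model in the class satisfies

$$\sum_{k=1}^m u_ku_k^T\preceq(1+\beta)I,\qquad \beta=\frac1{2+\delta}.\tag{1}$$

This is the only geometric fact we use. It gives no lower bound on any singular value. For $\delta>0$ it implies $m<3n/2$, and this range includes underdetermined models.

### 1.2 Related Work and Contributions

Provable algorithms for ICA with unknown Gaussian noise were given by Arora et al. [2], Belkin et al. [4] and Voss et al. [18, 19]. Kumar et al. [13] extended PEGI to other contrast functions. All of these require linearly independent columns. For noise-free ICA, Auddy and Yuan [3] obtained the optimal rate $n/N$ and gave low-degree evidence that polynomial time methods need about $n^2$ samples.

A second line of work allows dependent columns. It includes Kruskal's uniqueness theorem [12], its robust form [5], FOOBI [6], Fourier PCA [8], and the algorithms of Ma, Shi and Steurer [14] and Hopkins, Schramm and Shi [9]. The robust guarantees at fixed order involve condition numbers of auxiliary matrices, which are typically bounded for random or smoothed columns.

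Two earlier results use a hypothesis like (1). Ma et al. [14] allow any constant upper bound, but they need positive weights and a tensor order that grows with the desired accuracy. Kileel, Klock and Pereira [10] work at fixed order when $\beta$ is a sufficiently small constant.

Our algorithm is assembled from known steps. The lift from squares to cubes is due to [9]. The iteration is the subspace power method of Kileel and Pereira [11], a form of gradient iteration. The starting points come from Gaussian rounding under a spectral constraint, following [14, 15]. What is new, to our knowledge, is the sharp worst-case inequality behind the lift, the resulting statistical threshold, and the minimax rate.

Lower bounds for underdetermined ICA with many sources appear in [1]. Xiao et al. [21] show that a rotation of equally spaced columns can be hard to estimate. Our construction also hides a rotation, but it uses only three columns and meets the upper bound at the threshold. Its Hermite calculations are in the style of [7].

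Our results concern real signals. Each source must either lie above the threshold or be weak enough to count as noise (Corollary 6). We have not optimized the exponent in the running time.

## 2 Lifted Gradient Iteration ICA

The fourth cumulant of $\Sigma^{-1/2}X$ is unaffected by the noise. As an operator on $\mathcal S^2$, it is

$$T(M)=\sum_{k=1}^m\lambda_k\langle u_k^2,M\rangle\,u_k^2,\qquad \lambda_k=\kappa_4(S_k)\|a_k\|^4.\tag{2}$$

In this section, the $u_k$ are any unit vectors satisfying (1) with $\delta\in(0,1]$, and the $\lambda_k$ are any real numbers with $|\lambda_k|\ge\lambda>0$. We show how to recover the $u_k$ from an approximation to $T$.

### 2.1 From Squares to Cubes

Although the $u_k$ may be dependent, their tensor powers are well conditioned. Let $G_{jk}=\langle u_j,u_k\rangle$.

**Lemma 1.** *We have $|G_{jk}|\le\beta$ for $j\ne k$. For every $r\ge2$, the Gram matrix of $u_1^r,\dots,u_m^r$ has its eigenvalues in $[1-\beta^2,1+\beta]\subset[\frac34,\frac32]$.*

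*Proof.* By (1), the matrix $H=(1+\beta)I-G$ is positive semidefinite. Its diagonal entries equal $\beta$, which gives the first claim. By the Schur product theorem,

$$G\circ G=(1-\beta^2)I+H\circ H\succeq(1-\beta^2)I .$$

Entrywise multiplication by $G$ preserves the semidefinite order and fixes $I$. Apply it repeatedly to this inequality and to $G\preceq(1+\beta)I$. ∎

Let $\mathcal V_r=\operatorname{span}\{u_k^r\}$. Write $P$ and $K$ for the orthogonal projections of $\mathcal S^2$ onto $\mathcal V_2$ and of $\mathcal S^3$ onto $\mathcal V_3$. Lemma 1 gives

$$\|PM\|^2\le\tfrac43\sum_k\langle M,u_k^2\rangle^2,\qquad \|KY\|^2\le\tfrac43\sum_k\langle Y,u_k^3\rangle^2.\tag{3}$$

It also shows that $T$ has range $\mathcal V_2$, and that its nonzero singular values are at least $3\lambda/4$. Thus $P$ can be computed stably whatever the signs of the $\lambda_k$.

The next step is to obtain $K$ from $P$. Every element of $\mathcal V_3$ is a symmetric tensor in $\mathcal V_2\otimes\mathbb R^n$. Above 3 dB, the converse holds robustly.

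**Lemma 2.** *For every $Y\in\mathcal S^3$,*

$$\operatorname{dist}(Y,\mathcal V_3)^2\le\Big(3+\frac2\delta\Big)\operatorname{dist}(Y,\mathcal V_2\otimes\mathbb R^n)^2 .$$

*Proof.* Write the projection of $Y$ onto $\mathcal V_2\otimes\mathbb R^n$ as $Y_0+Q$, where

$$Y_0\in\mathcal V_3,\qquad Q=\sum_ku_k\otimes u_k\otimes v_k,\qquad v_k\perp u_k .$$

Let $d=\|Y-Y_0-Q\|$, and let $Q'$ be $Q$ with its last two factors exchanged. Since $Y-Y_0$ is symmetric, $\|Q-Q'\|\le2d$.

By Lemma 1, $\|Q\|^2\ge(1-\beta^2)\sum_k\|v_k\|^2$. The diagonal terms of $\langle Q,Q'\rangle$ vanish, so

$$\langle Q,Q'\rangle=\sum_{j\ne k}G_{jk}\langle u_j,v_k\rangle\langle u_k,v_j\rangle\le\beta\sum_{j\ne k}\langle u_j,v_k\rangle^2\le\beta(1+\beta)\sum_k\|v_k\|^2\le\frac{\beta}{1-\beta}\|Q\|^2 .$$

Now $\beta/(1-\beta)=1/(1+\delta)$. Hence

$$4d^2\ge2\|Q\|^2-2\langle Q,Q'\rangle\ge\frac{2\delta}{1+\delta}\|Q\|^2 .$$

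It follows that $\|Y-Y_0\|^2=d^2+\|Q\|^2\le(3+2/\delta)d^2$. ∎

Define $R:\mathcal S^3\to\mathcal S^2\otimes\mathbb R^n$ by $RY=Y-(P\otimes I)Y$. By Lemma 2, the kernel of $R$ is $\mathcal V_3$, and its nonzero singular values are at least $\sqrt{\delta/5}$.

### 2.2 Gradient Iteration in the Lifted Space

The space $\mathcal V_3$ provides a test for source directions.

**Lemma 3.** *Every unit vector $w$ satisfies $\min_k\sin\angle(w,u_k)\le2\operatorname{dist}(w^3,\mathcal V_3)$.*

*Proof.* Write $Kw^3=\sum_k\alpha_ku_k^3$ and $d=\|w^3-Kw^3\|$. Projecting the third factor onto $w^\perp$ annihilates $w^3$. Lemma 1 therefore gives

$$d^2\ge\tfrac34\sum_k\alpha_k^2\sin^2\angle(w,u_k),\qquad 1-d^2\le\tfrac32\sum_k\alpha_k^2 .$$

So $\min_k\sin^2\angle(w,u_k)\le2d^2/(1-d^2)$. This proves the claim when $d^2\le1/2$, and otherwise the claim is trivial. ∎

The maximizers of $f(w)=\frac16\|Kw^3\|^2$ on the sphere are thus exactly the $\pm u_k$. We seek them with the update $w\leftarrow\nabla f(w)/\|\nabla f(w)\|$, where $\nabla f(w)=(Kw^3)(w,w,\cdot)$. We will see that this update contracts around each $u_k$, on a neighborhood whose radius depends on neither $n$ nor $\delta$.

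**Choosing starting points.** The top eigenvector of a random element of $\mathcal V_2$ falls into a given one of these neighborhoods with inverse polynomial probability. To keep this property when $P$ is perturbed, we first impose a convex constraint that $P$ itself satisfies. Below, $\{B_i\}$ is an orthonormal basis of $\mathcal S^2$, and $r_0$ is a small absolute constant.

> **Algorithm 1.** Recovers all source directions.
>
> **Inputs:** a self-adjoint operator $\hat T$ on $\mathcal S^2$, the bounds $\lambda,\delta$, and a number of steps $t$.
>
> 1. Let $\hat P$ project onto the eigenvectors of $\hat T$ whose eigenvalues have magnitude at least $3\lambda/8$.
> 2. Let $\hat K$ project onto the right singular vectors of the map $Y\mapsto Y-(\hat P\otimes I)Y$ on $\mathcal S^3$ whose singular values are below $\frac12\sqrt{\delta/5}$.
> 3. By semidefinite programming, minimize $\|\mathcal N-\hat P\|_{\rm op}$ over linear maps $\mathcal N$ on $\mathcal S^2$ with $\sum_i\mathcal N(B_i)^2\preceq2I$.
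> 4. Repeat $n^C$ times: draw a standard Gaussian $\Xi\in\mathcal S^2$, take a top unit eigenvector $w$ of $\mathcal N(\Xi)$, and keep it if $\|w^3-\hat Kw^3\|\le r_0/8$.
> 5. Apply to each kept vector $t$ steps of $w\leftarrow(\hat Kw^3)(w,w,\cdot)$, normalizing after each step.
> 6. Return a maximal subset of the results whose pairwise inner products have magnitude at most $3/4$.

We count arithmetic operations and eigendecompositions, so the running time is polynomial in $n$ and $t$. Step 3 needs only constant accuracy.

**Theorem 4.** *Suppose that $\epsilon:=\|\hat T-T\|_{\rm op}/(\lambda\sqrt\delta)\le c$. With probability at least $0.99$, Algorithm 1 returns exactly $m$ vectors $\hat u_k$. After reordering, they satisfy*

$$\max_k\sin\angle(\hat u_k,u_k)\le C\epsilon+2^{-t}.$$

The proof is in Appendix A. Neither the tolerated perturbation nor the resulting error depends on the dimension.

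## 3 SINR Optimal Recovery Above 3 dB

We now apply Algorithm 1 to data. In the class $\mathcal M$ we have $\|a_k\|^2\ge2/3$, so (2) holds with $\lambda=4\kappa/9$.

> **Algorithm 2.** Estimates the SINR-optimal demixing vectors.
>
> **Inputs:** samples $X_1,\dots,X_N$ and the bounds $\kappa,\delta$.
>
> 1. Compute $\hat\Sigma=\frac1N\sum_iX_iX_i^T$ and $\hat Z_i=\hat\Sigma^{-1/2}X_iX_i^T\hat\Sigma^{-1/2}-I$.
> 2. Set $\hat T(M)=\frac1N\sum_i\langle\hat Z_i,M\rangle\hat Z_i-2M$.
> 3. Run Algorithm 1 with $\lambda=4\kappa/9$ and $t=\lceil\log_2N\rceil$.
> 4. Return the vectors $\hat b_k=\hat\Sigma^{-1/2}\hat u_k$.

**Theorem 5.** *Consider any model in $\mathcal M(n,\delta,\kappa,\mu)$ with $\delta>0$, and suppose that*

$$\zeta:=\frac{n^2\log^2n}{\kappa^2\delta N}\le c_\mu .$$

*Algorithm 2 runs in time polynomial in $n$ and $N$. With probability at least $0.9$, it returns exactly $m$ vectors, which after reordering satisfy*

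$$\max_kL_k(\hat b_k)\le C_\mu\zeta,\qquad \frac1m\sum_kL_k(\hat b_k)\le C_\mu\Big(\frac{n+1/\delta}{\kappa^2N}+\zeta^2\Big).$$

The proof is in Appendix B. For fixed $\delta$ and $\kappa$, recovery begins at $\tilde O(n^2)$ samples, and the mean loss is eventually $O(n/N)$. These are the orders known for noise-free ICA [3].

Because Theorem 4 is dimension-free, the algorithm also tolerates an unlimited number of weak non-Gaussian interferers.

**Corollary 6.** *Suppose that, besides $m$ sources as in Theorem 5, the model contains any number of further independent sources. Assume that each has eighth moment at most $\mu$ and optimal SINR at most $\gamma_0$. Let $\zeta'=\zeta+\gamma_0^2/(\kappa^2\delta)$. If $\zeta'\le c_\mu$, then with probability at least $0.9$ Algorithm 2 returns $m$ vectors with $\max_{k\le m}L_k(\hat b_k)\le C_\mu\zeta'$.*

*Proof.* The weak sources have $\|a_j\|^2\le\gamma_0$. Hence

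$$\sum_{j>m}\langle a_j^2,M\rangle^2\le\gamma_0\sum_{j>m}\|Ma_j\|^2\le\gamma_0\|M\|^2 .$$

They therefore change the cumulant operator by at most $C_\mu\gamma_0$ in operator norm. The sampling bounds in Appendix B use only independence and eighth moments. Add $C_\mu\gamma_0$ to $\|\hat T-T\|_{\rm op}$ in the proof of the first bound of Theorem 5. ∎

## 4 The Limits of Recovery at 3 dB

Consider three sources observed without noise along three equally spaced lines in the plane. Each has optimal SINR exactly 2. If their fourth cumulants are equal, then the fourth cumulant of $X$ is invariant under rotation. Higher cumulants could still reveal the lines. However, we can choose the sources so that all such information is exponentially small. Adding a third, very noisy sensor then gives a fully determined model just above the threshold.

**Theorem 7.** *Let $n\ge3$, $\delta\in[0,1]$, $0<\kappa\le c$ and $N\ge1$. For every estimator, there is a model in $\mathcal M(n,\delta,\kappa,\mu)$ on which, with probability at least $1/3$, the mean loss is at least*

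$$c\min\left\{1,\ \frac{n+\min\{1/\delta,\ e^{c/\sqrt\kappa}\}}{\kappa^2N}\right\}.$$

*Here $1/0=\infty$. The model can be chosen to have linearly independent columns and sub-Gaussian sources.*

The proof is in Appendix C. Lowering the required SINR only enlarges the class of models, so Theorems 5 and 7 give the following.

**Corollary 8.** *Fix $\mu\ge210$.*

1. *Fix $\gamma>0$, and consider the models in which all optimal SINRs are at least $\gamma$, all fourth cumulants have magnitude at least $\kappa$, and all eighth moments are at most $\mu$. Mean loss at most $\alpha$ can be guaranteed with probability $0.9$ from $\operatorname{poly}(n,1/\kappa,1/\alpha)$ samples if and only if $\gamma>2$. In that case polynomial time suffices.*

2. *Let $n\ge3$, $\kappa\le c$, $e^{-c/\sqrt\kappa}\le\delta\le1$ and $N\ge C_\mu n^3\log^4n/(\kappa\delta)^2$. The least mean loss that can be guaranteed with probability $0.9$ on $\mathcal M(n,\delta,\kappa,\mu)$ has order $(n+1/\delta)/(\kappa^2N)$.*

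## A Proof of Theorem 4

We use a standard perturbation expansion. Throughout this appendix, $O(\cdot)$ hides only absolute constants, and operators are measured in operator norm.

**Fact 9.** *Let $R$ be a linear map whose nonzero singular values are at least $\sigma$, and let $K$ project onto its kernel. Suppose that $\|\Delta\|_{\rm op}\le\sigma/4$. Let $\hat K$ project onto the right singular vectors of $R+\Delta$ with singular values below $\sigma/2$. Then*

$$\hat K=K-R^\dagger\Delta K-(R^\dagger\Delta K)^T+O(\|\Delta\|_{\rm op}^2/\sigma^2).$$

To verify this, note that the resolvent of $\left(\begin{smallmatrix}0&R^T\\R&0\end{smallmatrix}\right)$ has norm at most $2/\sigma$ on the circle $|z|=\sigma/2$. Expand the perturbed resolvent in a Neumann series, integrate around the circle, and take the upper left block.

**The projections.** Let $E=\hat T-T$. Applying Fact 9 to $T$, with $\sigma=3\lambda/4$, gives

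$$\hat P-P=T^\dagger E(I-P)+(I-P)ET^\dagger+O(\epsilon^2\delta),\qquad\|\hat P-P\|_{\rm op}=O(\epsilon\sqrt\delta).$$

Apply it next to $R$, with $\sigma=\sqrt{\delta/5}$ and $\Delta=-(\hat P-P)\otimes I$. We obtain $\|\hat K-K\|_{\rm op}=O(\epsilon)$. Fix $u=u_k$. Since $Pu^2=u^2$ and $(R^\dagger)^Tu^3=0$, we also obtain

$$(\hat K-K)u^3=R^\dagger\big[\big((I-P)ET^\dagger u^2\big)\otimes u\big]+O(\epsilon^2).\tag{4}$$

**Local convergence.** Put $g(w)=(Kw^3)(w,w,\cdot)$, and define $\hat g$ in the same way from $\hat K$. These maps are homogeneous. In the coordinates $w\propto u+x$ with $x\perp u$, the exact iteration is

$$\Phi(x)=\frac{g(u+x)}{\langle g(u+x),u\rangle}-u .$$

The computed iteration $\hat\Phi$ is defined likewise from $\hat g$. Since $g(u)=u$, we have $\Phi(0)=0$.

For $x\perp u$, let

$$\tau_x=x\otimes u\otimes u+u\otimes x\otimes u+u\otimes u\otimes x .$$

Differentiation gives $\langle D\Phi(0)x,y\rangle=\frac13\langle K\tau_x,\tau_y\rangle$ for $x,y\perp u$. By (1), (3) and Lemma 1,

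$$\|K\tau_x\|^2\le12\sum_{j\ne k}G_{jk}^4\langle u_j,x\rangle^2\le12\beta^4(1+\beta)\|x\|^2\le\tfrac98\|x\|^2 .$$

Thus $\|D\Phi(0)\|_{\rm op}\le3/8$.

The map $g$ comes from a multilinear map of degree five whose norm is at most $\|K\|_{\rm op}$. It also depends linearly on $K$. On $\|w\|\le2$, its first two derivatives are therefore $O(1)$, while $\hat g-g$ and $D\hat g-Dg$ are $O(\epsilon)$.

Choose $r_0\le1/20$, and then $c$, sufficiently small. On $\|x\|\le r_0$, the denominator of $\hat\Phi$ is then at least $1/2$, and

$$\|D\hat\Phi(x)\|_{\rm op}\le\tfrac38+O(r_0+\epsilon)\le\tfrac12,\qquad\|\hat\Phi(0)\|=O(\epsilon)\le r_0/2 .$$

Iterates that start in this ball remain in it, and they satisfy $\|x_t\|\le2\|\hat\Phi(0)\|+2^{-t}$. Also, $\langle\hat g(u),y\rangle=\frac13\langle(\hat K-K)u^3,\tau_y\rangle$ for $y\perp u$. With $y$ ranging over an orthonormal basis of $u^\perp$, the final iterate $\hat u_k$ therefore satisfies

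$$\sin\angle(\hat u_k,u_k)\le\tfrac43\Big(\sum_y\langle(\hat K-K)u^3,\tau_y\rangle^2\Big)^{1/2}+2^{-t}.\tag{5}$$

The tensors $\tau_y/\sqrt3$ are orthonormal, so the right side is $O(\epsilon)+2^{-t}$.

**The starting points.** The map $P$ is feasible in step 3. Indeed, for a unit vector $x$, inequalities (3) and (1) give

$$\sum_i\|P(B_i)x\|^2=\sum_{l=1}^n\Big\|P\,\frac{e_lx^T+xe_l^T}2\Big\|^2\le\tfrac43\sum_j\langle u_j,x\rangle^2\le2 .$$

Solving step 3 to a constant accuracy $r_1$ thus gives $\|\mathcal N-P\|_{\rm op}\le r_1+O(\epsilon)$.

For symmetric $n\times n$ matrices $M_i$ and independent standard Gaussians $z_i$, the Gaussian series bound [16, Theorem 4.1.1] states that

$$\mathbb E\Big\|\sum_iz_iM_i\Big\|_{\rm op}\le\Big(2\Big\|\sum_iM_i^2\Big\|_{\rm op}\log 2n\Big)^{1/2}.$$

Write $\Xi=zu_k^2+\Xi'$, where $z=\langle\Xi,u_k^2\rangle$ is independent of $\Xi'$. By Jensen's inequality,

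$$\mathbb E\|\mathcal N(\Xi')\|_{\rm op}\le\mathbb E\|\mathcal N(\Xi)\|_{\rm op}\le2\sqrt{\log2n}.$$

Hence the two events $\|\mathcal N(\Xi')\|_{\rm op}\le4\sqrt{\log2n}$ and $z\ge4\sqrt{\log2n}/r_1$ occur together with probability at least $n^{-O(1/r_1^2)}$. When they do,

$$\|\mathcal N(\Xi)/z-u_ku_k^T\|_{\rm op}\le2r_1+O(\epsilon).$$

The top eigenvector is then within $O(r_1+\epsilon)$ of $\pm u_k$. For $r_1$ and $c$ small compared with $r_0$, it passes the test in step 4. Since $m<3n/2$, a total of $n^C$ trials produces such a vector for every $k$ with probability at least $0.99$.

Conversely, a vector that passes the test has $\operatorname{dist}(w^3,\mathcal V_3)\le r_0/4$. By Lemma 3, it lies, up to sign, in the ball $\|x\|\le r_0$ around some $u_k$. Every result of step 5 therefore satisfies (5) for some $k$. Since $|G_{jk}|\le1/2$ for $j\ne k$, step 6 keeps exactly one result for each source. ∎

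## B Proof of Theorem 5

**Sampling error.** Let $Y=\Sigma^{-1/2}X$ and $Z=YY^T-I$. We can write $Y=Vs$, where $VV^T=I$ and the coordinates of $s$ are the sources together with independent standard Gaussians.

Whittle's inequality [20] states that $\mathbb E(s^TM's-\operatorname{tr}M')^4\le C_\mu\|M'\|^4$ when the coordinates of $s$ are independent and standardized, with eighth moments at most $\mu$. Taking $M'=V^TMV$ gives

$$\mathbb E\langle Z,M\rangle^4\le C_\mu\|M\|^4\qquad(M\in\mathcal S^2).\tag{6}$$

Let $\Omega=\mathbb E\,Z\otimes Z=T+2I$, so that $\|\Omega\|_{\rm op}\le C_\mu$. Define

$$\bar Z=\frac1N\sum_iZ_i,\qquad\Theta=\frac1N\sum_iZ_i\otimes Z_i-\Omega,\qquad\xi=\|\Theta\|_{\rm op}+\|\bar Z\| .$$

For a sum $\Theta=\sum_i\Theta_i$ of independent centered symmetric matrices of dimension at most $n^2$, Tropp [17] proves that

$$(\mathbb E\|\Theta\|_{\rm op}^2)^{1/2}\le C\big(\|\mathbb E\Theta^2\|_{\rm op}\log n\big)^{1/2}+C\log n\,\big(\mathbb E\max_i\|\Theta_i\|_{\rm op}^2\big)^{1/2}.$$

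We have $\|Z\|\le2n+|\operatorname{tr}Z|$, and $\mathbb E(\operatorname{tr}Z)^4\le C_\mu n^2$ by (6). The hypothesis on $\zeta$ implies $N\ge n^2$. Therefore

$$\mathbb E\|Z\|^4\le C_\mu n^4,\qquad\mathbb E\max_i\|Z_i\|^4\le C_\mu Nn^2 .$$

Cauchy–Schwarz and (6) give $\|\mathbb E\Theta^2\|_{\rm op}\le C_\mu n^2/N$. Also, $\mathbb E\|\bar Z\|^2\le C_\mu n^2/N$. Thus, with probability at least $0.96$,

$$\xi^2\le C_\mu\frac{n^2\log^2n}{N}=C_\mu\kappa^2\delta\zeta.\tag{7}$$

For small $c_\mu$, this implies $\xi\le1/2$.

**Whitening error.** Let $W=(I+\bar Z)^{-1/2}$. The matrices $\hat\Sigma^{-1/2}\Sigma^{1/2}$ and $W$ differ by an orthogonal factor on the left. The bounds of Appendix A are invariant under rotation, so we may omit this factor. Then $\hat Z_i=W(Z_i-\bar Z)W$. With $\mathcal W(M)=WMW$, this gives

$$\hat T+2I=\mathcal W\,(\Omega+\Theta-\bar Z\otimes\bar Z)\,\mathcal W .$$

Put $\mathcal Z(M)=\frac12(\bar ZM+M\bar Z)$ and $E_1=\Theta-\mathcal Z\Omega-\Omega\mathcal Z$. Expanding $\mathcal W$ shows that, on the event (7),

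$$\|E\|_{\rm op}\le C_\mu\xi,\qquad\|E-E_1\|_{\rm op}\le C_\mu\xi^2.\tag{8}$$

The operator $E_1$ is an average of independent centered terms. By (6), for fixed $M,M'\in\mathcal S^2$,

$$\mathbb E\langle E_1M,M'\rangle^2\le C_\mu\|M\|^2\|M'\|^2/N.\tag{9}$$

Finally, $\Sigma^{1/2}\hat b_k=W\hat u_k$ and $\|(W-I)u_k\|\le\|\bar Zu_k\|$. Hence

$$L_k(\hat b_k)\le C\sin^2\angle(\hat u_k,u_k)+C\|\bar Zu_k\|^2.\tag{10}$$

By (7) and (8), Theorem 4 applies with $\epsilon^2\le C_\mu\zeta$. Together with (10), this proves the first bound.

**The mean loss.** Fix $u=u_k$, and let $y$ range over an orthonormal basis of $u^\perp$. Define a linear map $\Gamma_k$ by

$$\Gamma_k(E)_y=\big\langle\big((I-P)ET^\dagger u^2\big)\otimes u,\ (R^\dagger)^T\tau_y\big\rangle .$$

Since the $\tau_y/\sqrt3$ are orthonormal, $\|\Gamma_k(E)\|\le C\|E\|_{\rm op}/(\kappa\sqrt\delta)$. Equations (4), (5), (7) and (8) now give

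$$\sin\angle(\hat u_k,u_k)\le C\|\Gamma_k(E_1)\|+C_\mu\zeta+1/N.\tag{11}$$

By (9) and $\|T^\dagger u^2\|\le C/\kappa$,

$$\mathbb E\|\Gamma_k(E_1)\|^2\le\frac{C_\mu}{\kappa^2N}\sum_y\|(R^\dagger)^T\tau_y\|^2.\tag{12}$$

It remains to show that this sum is $O(n+1/\delta)$. Let $\Pi$ denote symmetrization, so that $R^TR=I-\Pi(P\otimes I)$ on $\mathcal S^3$. Since $\Pi(u\otimes u\otimes y)=\tau_y/3$,

$$R^TR\,\tau_y=\tfrac23\tau_y-h_y,\qquad h_y=\Pi\big[P(uy^T+yu^T)\otimes u\big].$$

By (3) and (1),

$$\sum_y\|h_y\|^2\le\tfrac{16}3\sum_{j\ne k}G_{jk}^2\le\tfrac{16}3\beta<3 .$$

Applying $(R^\dagger)^T$ to the formula for $R^TR\,\tau_y$ gives $(R^\dagger)^T\tau_y=\frac32\big(R\tau_y+(R^\dagger)^Th_y\big)$. We have $\|R\|_{\rm op}\le1$ and $\|R^\dagger\|_{\rm op}^2\le5/\delta$. Therefore

$$\sum_y\|(R^\dagger)^T\tau_y\|^2\le\tfrac92\,(3n+15/\delta).$$

By (6), $\mathbb E\|\bar Zu_k\|^2\le C_\mu n/N$. Combining this with (12), Markov's inequality shows that with probability at least $0.96$,

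$$\frac1m\sum_k\big(\|\Gamma_k(E_1)\|^2+\|\bar Zu_k\|^2\big)\le C_\mu\frac{n+1/\delta}{\kappa^2N}.$$

The second bound follows from (10) and (11). The total failure probability is at most $0.04+0.04+0.01$. ∎

## C Proof of Theorem 7

In this appendix, norms and inner products of functions are taken under the standard Gaussian measure, and densities are relative to that measure.

If $f=\sum_df_d$ is the decomposition of $f$ by Hermite degree, put $\|f\|_*=\|\sum_d(1+d)f_d\|$. In one variable, $\|f\|_*=\|f+xf'-f''\|$. This norm satisfies $\|f\otimes g\|_*\le\|f\|_*\|g\|_*$. A plane rotation $\rho_\theta$ through an angle $\theta$ acts on degree $d$ as $\rho_\theta^{\otimes d}$. Hence

$$\|f(\rho_\theta\,\cdot)-f\|\le|\theta|\,\|f\|_*.\tag{13}$$

**The source distribution.** Let $\nu=\kappa/12$ and $J=\lfloor\nu^{-1/2}/20\rfloor$. With $H_d$ the monic Hermite polynomials, set

$$F=\sum_{j=0}^JF_j,\qquad F_j=\frac{\nu^j}{j!}H_{4j}.$$

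Recall that $\|H_d\|=\sqrt{d!}$ and $H_d'=dH_{d-1}$. By hypercontractivity, $\|p\|_{L^8}\le7^{d/2}\|p\|$ for a polynomial $p$ of degree $d$. Since $\nu J$ is small, it follows that for $1\le j\le J$,

$$\big\|(1+|x|)(|F_j|+|F_j'|+|F_j''|)\big\|_{L^4}\le(C\nu j)^j\le C\nu2^{-j}.\tag{14}$$

In particular, $\|F_j\|_*\le C\nu2^{-j}$.

For a standard Gaussian $z$, we have $H_{4j}(x)=\mathbb E(x+iz)^{4j}$. Thus $|H_{4j}(x)|\le(x^2+4j)^{2j}$, and

$$|F(x)-1|\le e^{64\nu J^2}-1<\tfrac14\qquad\text{for }|x|\le2\sqrt J .$$

Take a smooth even function $\chi$ with values in $[0,1]$ that equals 1 on $[-\sqrt J,\sqrt J]$ and vanishes outside $[-2\sqrt J,2\sqrt J]$. We may take its first two derivatives to be $O(1)$. Let $h=(1-\chi)(F-1)$. By (14), Hölder's inequality and the Gaussian tail bound, $\|h\|_*\le C\nu e^{-J/8}$.

Fix smooth, even, compactly supported functions $g_0,g_2$ with $\langle g_i,H_{i'}\rangle=\mathbf 1_{i=i'}$ for $i,i'\in\{0,2\}$. Define

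$$\ell=F-h+\langle h,H_0\rangle g_0+\langle h,H_2\rangle g_2 .$$

For small $\kappa$,

$$\tfrac12\le\ell\le2,\qquad\|\ell-F\|_*\le C\kappa e^{-J/8},\qquad\|\ell-1\|_*\le C\kappa .$$

The function $\ell$ is even, with $\langle\ell,H_0\rangle=1$ and $\langle\ell,H_2\rangle=0$. It is therefore the density of a sub-Gaussian source with mean 0, variance 1 and eighth moment at most 210. Its fourth cumulant is $\langle\ell,H_4\rangle=2\kappa+O(\kappa e^{-J/8})\ge\kappa$.

**Hiding a rotation.** Let $S\in\mathbb R^3$ have density $D=\ell\otimes\ell\otimes\ell$, and put

$$\Lambda=\sum_{j_1+j_2+j_3\le J}F_{j_1}\otimes F_{j_2}\otimes F_{j_3}.$$

Every term of $F\otimes F\otimes F$ omitted from $\Lambda$ has an index above $J/3$. Thus, for an absolute constant $c_1>0$,

$$\|D-1\|_*\le C\kappa,\qquad\|D-\Lambda\|_*\le C\kappa e^{-c_1J}.$$

The signed measure with density $\Lambda$ has Fourier transform

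$$e^{-\|\omega\|^2/2}\sum_{j=0}^J\frac{\nu^j}{j!}(\omega_1^4+\omega_2^4+\omega_3^4)^j .$$

Let $v=(1,1,1)/\sqrt3$. On the plane $v^\perp$, we have $\omega_1^4+\omega_2^4+\omega_3^4=\frac12\|\omega\|^4$. The marginal of this measure on $v^\perp$ is therefore invariant under rotation.

Put $\delta'=\max\{\delta,e^{-2c_1J}\}$ and $s=\sqrt{\delta'/3}$. Let $\rho_\theta$ rotate about $v$, and let $z$ be a standard Gaussian independent of $S$. Consider the models

$$X_\theta=\rho_\theta\big(I-(1-s)vv^T\big)S+\sqrt{1-s^2}\,z\,v .$$

Each has identity covariance and an invertible mixing matrix. The columns have squared norm $(2+s^2)/3$, so

$$\gamma_k=\frac{2+s^2}{1-s^2}\ge2+3s^2\ge2+\delta .$$

For $n>3$, append independent standard Gaussian coordinates.

The density of $X_0$ is $U_sD$, where $U_s$ is the Ornstein–Uhlenbeck operator along $v$. This operator multiplies the component of degree $d$ in that coordinate by $s^d$. It is an averaging operator, so $U_sD\ge1/8$. Moreover,

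$$\|U_sD-U_0\Lambda\|_*\le\|(U_s-U_0)(D-1)\|_*+\|U_0(D-\Lambda)\|_*\le C\kappa\sqrt{\delta'} .$$

We showed above that $U_0\Lambda$ is invariant under $\rho_\theta$. Applying (13) to $U_sD-U_0\Lambda$ gives

$$\mathrm{KL}(X_\theta\,\|\,X_0)\le\chi^2(X_\theta\,\|\,X_0)\le C\theta^2\kappa^2\delta' .$$

Choose $\theta>0$ with $\theta^2=c\min\{1,1/(\kappa^2\delta'N)\}$. By Pinsker's inequality, the laws of $N$ samples from the two models have total variation distance at most $1/3$.

Distinct columns within one model make an angle of at least $\pi/3$. The rotation moves each column by an angle between $\theta/2$ and $\theta$. Every column of one model is therefore at angle at least $\theta/2$ from every column of the other, and no list has mean loss below $c\theta^2$ in both. In one of the two models, with probability at least $1/3$, the mean loss is at least

$$c\min\{1,\ 1/(\kappa^2\delta'N)\}.\tag{15}$$

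**The dependence on dimension.** For a unit vector $u\in\mathbb R^n$, consider the model $X=uS_1+\eta$, where $S_1$ has density $\ell$ and $\eta\sim N(0,I-uu^T)$. Its optimal SINR is infinite, and its density is $\ell(\langle u,x\rangle)$. By (13) and $\ell\ge1/2$, the KL divergence between two such models is at most $C\kappa^2\angle(u,u')^2$.

For small $\theta$, a volume argument gives $2^{n-1}$ unit vectors whose pairwise angles lie in $[\theta,C\theta]$. Take $\theta^2=c\min\{1,n/(\kappa^2N)\}$. By Fano's inequality, every procedure misidentifies one of these models with probability at least

$$1-\frac{CN\kappa^2\theta^2+\log2}{(n-1)\log2}\ge\frac13 .$$

Apply this to the procedure that rounds the estimator's output to the nearest of these directions. On some model, with probability at least $1/3$, the mean loss is then at least $c\min\{1,n/(\kappa^2N)\}$.

Take the larger of this bound and (15). Since $J\ge c/\sqrt\kappa$, the theorem follows. ∎
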